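\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Optimal Estimation of the 2-Sinkhorn Divergence between\\ Gaussian Processes from Finite-Dimensional Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{2-Sinkhorn divergence} between two \emph{Gaussian processes} (GPs) is usually computed from their marginals at $n$ points. With entropic regularization $\epsilon$, the known bound on the resulting error is $\mathcal O(\epsilon^{-1}n^{-1/2})$. We determine the optimal error, up to universal constants, for every $n$, every $\epsilon$ and every failure probability $e^{-\theta}$ with $\theta\ge4$. For continuous kernels bounded by one and $\epsilon\le1$, it is
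\[
\min\left\{1,\ \sqrt{\frac{\theta}{n}}+\frac{1}{\epsilon n\log\left(e+\frac{1}{\epsilon^2n\theta}\right)}\right\}.
\]
An explicit estimator attains this rate from I.I.D.\ points, with no assumption on dimension, rank or smoothness. The lower bound holds even for adaptively chosen points. We also find the exact worst-case rate of the usual plug-in estimator, which misses the logarithm. As $\epsilon\to0$, a fixed small error needs order $1/(\epsilon\log(1/\epsilon))$ marginals, where the earlier bounds required $1/\epsilon^2$.
\end{abstract}

\section{Introduction}

A centered \emph{Gaussian process} (GP) is determined by its \emph{covariance operator}, so comparing two such processes means comparing two positive operators on a function space. \emph{Optimal transport} (OT) suits this task, because its divergences remain finite when the laws of the processes are mutually singular \citep{gelbrich90,masarotto19}.

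OT is often used with an \emph{entropic regularization} of magnitude $\epsilon$ \citep{cuturi13}, whose debiased version is the \emph{Sinkhorn divergence} \citep{genevay18,feydy19}. Regularization makes estimation easier \citep{genevay19,mena19}, but the transport geometry is recovered only as $\epsilon\to0$. The dependence of the error on $\epsilon$ is therefore as important as its dependence on the amount of data.

For Gaussians the divergence has a closed form, both in finite dimensions \citep{janati20,mallasto20} and on Hilbert spaces \citep{minh20}. \citet{mallasto21} proposed to evaluate it on the marginals of two GPs at $n$ random points. For this \emph{plug-in estimator} he stated an expected error, or \emph{marginal complexity}, of $\mathcal O(\epsilon^{-1}n^{-1/2})$, and a deviation bound of $\mathcal O(\epsilon^{-1}\sqrt{\theta/n})$. \citet{minh22} pointed out a flaw in that analysis and proved the same dependence on $n$ and $\epsilon$, through a representation by cross-covariance operators which we also use; see also \citet{minh21}. To our knowledge these are the best available bounds. They give no information once $\epsilon\le n^{-1/2}$.

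Related functionals have been studied under dimension constraints. \citet{pospisil24} bound the plug-in error for the unregularized distance between finite-dimensional feature maps, and propose a moment estimator based on \citet{kong17}. \citet{koltchinskii24} treats trace functionals of a covariance from Gaussian samples, in terms of the effective rank. For the $L_1$ distance between distributions on a finite alphabet, \citet{valiant11} and \citet{jiao18} show that optimal estimators gain a logarithmic factor over the plug-in. Our problem has no dimension parameter, and its two operators need not commute, so it does not split into one scalar problem per symbol.

We ask how accurately \emph{any} method can compute the divergence from $n$ marginals. For kernels bounded by one and $\epsilon\le1$, our contributions are the following.
\begin{itemize}
\item We show that the worst-case expected error of the plug-in estimator has exact order $\min\{1,n^{-1/2}+(\epsilon n)^{-1}\}$ (Theorem~\ref{thm:plugin}).
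\item For each integer $L\ge1$ we construct an estimator with error $\mathcal O\big((\epsilon nL)^{-1}+5^L\sqrt{\theta/n}\big)$, outside an event of probability $2e^{-\theta}$ (Theorem~\ref{thm:upper}).
\item We prove that a suitable $L$ is minimax optimal jointly in $n$, $\epsilon$ and $\theta$, even among methods that choose their points adaptively. This holds for the Sinkhorn divergence and for the entropy-regularized $2$-Wasserstein distance (Theorem~\ref{thm:main}).
\end{itemize}

\section{Background}
This section collects the definitions and the closed-form expressions on which the results rest.

\subsection{Gaussian Processes and Covariance Operators}

\paragraph{Gaussian processes.} Let $\X$ be a compact metric space with a Borel probability measure $\rho$. We consider centered GPs on $\X$ with continuous covariance kernels. The \emph{marginal} of a GP with kernel $K$ at $x_1,\dots,x_n$ is the centered Gaussian with covariance matrix $(K(x_j,x_k))_{j,k}$. The letter $K$ also denotes the integral operator on $L^2(\X,\rho)$ with this kernel. It is positive, and $\Tr[K]=\int K(x,x)\,d\rho(x)$.

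\paragraph{Operators.} We write $\sigma_1(A)\ge\sigma_2(A)\ge\dots$ for the singular values of $A$, and $\|A\|_\Tr$ and $\|A\|_\HS$ for its trace and Hilbert--Schmidt norms. The rank-one operator $u\otimes v$ maps $h$ to $\langle h,v\rangle u$. A \emph{contraction} is an operator of operator norm at most one. Multiplication by a contraction does not increase the trace norm.

\paragraph{Feature maps.} For $i=0,1$, write $K_i(x,y)=\langle\phi_i(x),\phi_i(y)\rangle$, where $\phi_i$ is a continuous map into a separable Hilbert space $\Hc_i$. The reproducing kernel Hilbert space of $K_i$ is one choice. The \emph{cross-covariance operator} and its empirical version are
\[
C=\int\phi_0(x)\otimes\phi_1(x)\,d\rho(x),\qquad C^{(n)}=\frac1n\sum_{j=1}^n\phi_0(x_j)\otimes\phi_1(x_j).
\]
Define $R_i:\Hc_i\to L^2(\X,\rho)$ by $R_ih=\langle h,\phi_i(\cdot)\rangle$. Then $K_i=R_iR_i^*$ and $C=R_0^*R_1$, so $K_0K_1$ and $C^*C$ have the same nonzero eigenvalues. In the same way, the nonzero $\sigma_l(C^{(n)})^2$ are the nonzero eigenvalues of $\Sigma_0\Sigma_1$, where $\Sigma_i=(K_i(x_j,x_k)/n)_{j,k}$ \citep{minh22}.

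\subsection{Optimal Transport}

\paragraph{Entropic regularization.} For probability measures $\nu_0,\nu_1$ on a Hilbert space and $\epsilon>0$, let $W_{2,\epsilon}^2(\nu_0,\nu_1)$ be the minimum of $\int\|f_0-f_1\|^2d\pi+\epsilon D_{\mathrm{KL}}(\pi\|\nu_0\otimes\nu_1)$ over their couplings $\pi$. The $2$-Sinkhorn divergence is
\[
S_{2,\epsilon}(\nu_0,\nu_1)=W^2_{2,\epsilon}(\nu_0,\nu_1)-\tfrac12W^2_{2,\epsilon}(\nu_0,\nu_0)-\tfrac12W^2_{2,\epsilon}(\nu_1,\nu_1).
\]

\paragraph{Closed form for GPs.} For $v\in\R$, put
\[
g(v)=\sqrt{1+v^2}-1-\log\frac{1+\sqrt{1+v^2}}2,\qquad g_\epsilon(v)=\frac\epsilon4\,g\Big(\frac{4v}\epsilon\Big),\qquad G_\epsilon(K_0,K_1)=\sum_lg_\epsilon(\sigma_l(C)).
\]
In this notation, the formulas of \citet{minh20} for the laws of two centered GPs on $L^2(\X,\rho)$ read
\begin{equation}\label{eq:closed}
\begin{aligned}
W_{2,\epsilon}^2(K_0,K_1)&=\Tr[K_0]+\Tr[K_1]-2G_\epsilon(K_0,K_1),\\
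S_{2,\epsilon}(K_0,K_1)&=G_\epsilon(K_0,K_0)+G_\epsilon(K_1,K_1)-2G_\epsilon(K_0,K_1).
\end{aligned}
\end{equation}
Replacing $K_i$ by $\Sigma_i$, and hence $C$ by $C^{(n)}$, gives the plug-in estimators $G_\epsilon(K_0,K_1,n)$ and $S_{2,\epsilon}(K_0,K_1,n)$. Nonzero means $m_0,m_1$ would add the ordinary integral $\int(m_0-m_1)^2d\rho$ to both lines of \eqref{eq:closed}, and we leave this term aside.

\section{Optimal Marginal Complexity for Covariance Operators}

By \eqref{eq:closed}, the quantity to estimate is $G_\epsilon$. Sec.~\ref{sec:smooth} studies its smoothness and expresses it through traces of unitary operators. Sec.~\ref{sec:extra} shows that these traces can be recovered from damped versions of them, and Sec.~\ref{sec:est} estimates the damped traces by products of contractions. Sec.~\ref{sec:lower} contains the lower bounds, and Sec.~\ref{sec:main} combines the two sides.

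\paragraph{Assumptions and notation.} Let $\Kc_\kappa$ be the set of continuous positive semidefinite kernels on $\X$ with $\sup_xK(x,x)\le\kappa$. Multiplying both kernels and $\epsilon$ by $\kappa$ multiplies every term of \eqref{eq:closed} by $\kappa$. We therefore take $K_0,K_1\in\Kc_1$, unless $\kappa$ is displayed. Then $\|\phi_i(x)\|\le1$, $\|C\|_\Tr\le1$ and $\|C^{(n)}\|_\Tr\le1$. In all upper bounds, $x_1,\dots,x_n$ are I.I.D.\ from $\rho$. The symbols $\lesssim$ and $\asymp$ hide universal constants only, and $a_\epsilon=\min\{1,2/\epsilon\}$.

\subsection{Smoothness Results}\label{sec:smooth}

Differentiation gives $g'(v)=v/(1+\sqrt{1+v^2})$ and $g''(v)=1/(1+v^2+\sqrt{1+v^2})$. Hence $g_\epsilon$ is even, $g_\epsilon(0)=0$, and for $v\ge0$
\begin{equation}\label{eq:g}
\frac{2v}{\epsilon+2v}\le g_\epsilon'(v)\le\min\Big\{1,\frac{2v}\epsilon\Big\},\qquad 0\le g_\epsilon''(v)\le\frac2\epsilon.
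\end{equation}
In particular $0\le G_\epsilon\le a_\epsilon$, and $g_\epsilon(v)\to|v|$ as $\epsilon\to0$. To pass from $g_\epsilon$ to $G_\epsilon$ we use Mirsky's inequality.

\begin{theorem}[Mirsky; see \citealp{bhatia97,simon05}]\label{thm:mirsky}
Trace-class operators $A,B$ between two separable Hilbert spaces satisfy $\sum_l|\sigma_l(A)-\sigma_l(B)|\le\|A-B\|_\Tr$.
\end{theorem}

\begin{proposition}\label{prop:plugin}
Replacing one point $x_j$ changes $G_\epsilon(K_0,K_1,n)$ by at most $2a_\epsilon/n$. Moreover,
\[
0\le\E\,G_\epsilon(K_0,K_1,n)-G_\epsilon(K_0,K_1)\le\frac1{\epsilon n}.
\]
\end{proposition}
\begin{proof}
The replacement moves $C^{(n)}$ by at most $2/n$ in trace norm, and $g_\epsilon$ is $a_\epsilon$-Lipschitz on $[0,1]$. Theorem~\ref{thm:mirsky} gives the first claim.

For the second, suppose first that $\Hc_0$ and $\Hc_1$ are finite-dimensional. Let
\begin{equation}\label{eq:H}
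H=\begin{pmatrix}0&C\\C^*&0\end{pmatrix},
\end{equation}
and let $H+B$ be the same block operator formed from $C^{(n)}$. The nonzero eigenvalues of $H$ are the nonzero $\pm\sigma_l(C)$. So $F(u)=\frac12\Tr[g_\epsilon(H+uB)]$ equals $G_\epsilon(K_0,K_1)$ at $u=0$, and equals its estimator at $u=1$. In an eigenbasis of $H+uB$ with eigenvalues $\mu_j$, the Daleckii--Krein formula \citep[Sec.~V.3]{bhatia97} gives
\[
F''(u)=\frac12\sum_{j,k}\frac{g_\epsilon'(\mu_j)-g_\epsilon'(\mu_k)}{\mu_j-\mu_k}\,|B_{jk}|^2,
\]
where the quotient means $g_\epsilon''(\mu_j)$ if $\mu_j=\mu_k$. By \eqref{eq:g}, $0\le F''\le\frac2\epsilon\|C^{(n)}-C\|_\HS^2$. The term $F'(0)=\frac12\Tr[g_\epsilon'(H)B]$ has mean zero, and $\E\|C^{(n)}-C\|_\HS^2\le1/n$. Taylor's formula gives the claim.

In general, compose each $\phi_i$ with finite-rank orthogonal projections increasing to the identity. Then $C$ and $C^{(n)}$ converge in trace norm, and the claim passes to the limit by Theorem~\ref{thm:mirsky} and bounded convergence.
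\end{proof}

Thus a small $\epsilon$ harms only the bias. We will reduce the bias one frequency at a time, using the decreasing function
\[
\omega(t)=\frac2\pi\int_0^{\pi/2}e^{-t/\cos\alpha}\cos\alpha\,d\alpha,\qquad t\ge0.
\]

\begin{lemma}\label{lem:fourier}
Let $L\ge1$ and $\omega_L(t)=\omega(\epsilon t/4)-\omega(L\epsilon t/4)\ge0$. With $H$ as in \eqref{eq:H},
\begin{equation}\label{eq:fourier}
G_\epsilon(K_0,K_1)=G_{L\epsilon}(K_0,K_1)+\int_0^\infty\frac12\Tr\big[I-e^{\ii tH}\big]\,\frac{\omega_L(t)}{t^2}\,dt.
\end{equation}
Furthermore,
\begin{equation}\label{eq:weights}
\int_0^\infty\omega_L(t)\,dt\le\frac2\epsilon,\qquad\int_0^\infty\frac{\omega_L(t)}t\,dt=\frac2\pi\log L.
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\int_0^\infty\cos(tv)\,\omega(t)\,dt=\frac2\pi\int_0^{\pi/2}\frac{\cos^2\alpha\,d\alpha}{1+v^2\cos^2\alpha}=\frac1{v^2}\Big(1-\frac1{\sqrt{1+v^2}}\Big)=g''(v).
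\]
Integrating twice in $v$ and rescaling gives $g_\epsilon(v)=\int_0^\infty(1-\cos tv)\,\omega(\epsilon t/4)\,t^{-2}dt$. Since $\frac12\Tr[I-e^{\ii tH}]=\sum_l(1-\cos t\sigma_l(C))$, Tonelli's theorem yields \eqref{eq:fourier}. The first part of \eqref{eq:weights} follows from $\int_0^\infty\omega=g''(0)=1/2$. The second is Frullani's integral, with $\omega(0)=2/\pi$ and $\omega(\infty)=0$.
\end{proof}

\subsection{Extrapolation Results}\label{sec:extra}

We now work in the complexification of $\Hc_0\oplus\Hc_1$. Put
\[
\psi_\pm(x)=\tfrac1{\sqrt2}\big(\phi_0(x),\pm\phi_1(x)\big),\qquad X_\pm(x)=\psi_\pm(x)\otimes\psi_\pm(x).
\]
The operators $X_\pm(x)$ are positive with trace at most one, and $H=\int(X_+-X_-)\,d\rho$. For $t>0$, and for complex $s$ with $\Re s>0$ or $s=0$, define
\begin{equation}\label{eq:Y}
Y_{t,s}(x)=\frac{X_+(x)}{s+\ii/t}+\frac{X_-(x)}{s-\ii/t},\qquad\bar Y_{t,s}=\int Y_{t,s}\,d\rho,\qquad\Psi_t(s)=\frac12\Tr\big[I-e^{-\bar Y_{t,s}}\big].
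\end{equation}
As $\bar Y_{t,0}=-\ii tH$, the trace term in \eqref{eq:fourier} is $\Psi_t(0)$. The parameter $s$ damps the unitary operator $e^{\ii tH}$. We will see that $\Psi_t(s)$ is easy to estimate when $\Re s\ge2/n$. The next bound controls the effect of damping on the whole right half-plane.

\begin{proposition}\label{prop:damp}
The function $\Psi_t$ is holomorphic on $\{\Re s>0\}$, and there
\[
\sup_x\|Y_{t,s}(x)\|_\Tr\le\frac{2t|s|}{\Re s},\qquad|\Psi_t(s)-\Psi_t(0)|\le\frac{t^2|s|^2}{\Re s}.
\]
\end{proposition}
\begin{proof}
The exponential series for $I-e^{-\bar Y_{t,s}}$ converges in trace norm, locally uniformly in $s$, which gives holomorphy. From $|s\pm\ii/t|\,|s|\ge|\Im((s\pm\ii/t)\bar s)|=(\Re s)/t$ we get
\begin{equation}\label{eq:coeff}
\frac1{|s\pm\ii/t|}\le\frac{t|s|}{\Re s},\qquad\Big|\frac1{s\pm\ii/t}-\frac1{\pm\ii/t}\Big|=\frac{t|s|}{|s\pm\ii/t|}\le\frac{t^2|s|^2}{\Re s}.
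\end{equation}
The first inequality proves the bound on $Y_{t,s}$.

Both coefficients in \eqref{eq:Y} have nonnegative real part, also at $s=0$. Hence $\Re\langle\bar Y_{t,s}h,h\rangle\ge0$ for all $h$, and $e^{-u\bar Y_{t,s}}$ is a contraction for $u\ge0$. Duhamel's formula
\[
e^{-\bar Y_{t,0}}-e^{-\bar Y_{t,s}}=\int_0^1e^{-u\bar Y_{t,0}}\,(\bar Y_{t,s}-\bar Y_{t,0})\,e^{-(1-u)\bar Y_{t,s}}\,du
\]
therefore gives $|\Psi_t(s)-\Psi_t(0)|\le\frac12\|\bar Y_{t,s}-\bar Y_{t,0}\|_\Tr$. The second part of \eqref{eq:coeff} completes the proof.
\end{proof}

Using $\Psi_t(2/n)$ in place of $\Psi_t(0)$ would give a bias bound of order $t^2/n$, and thus only the plug-in rate. Holomorphy lets us gain a factor $L$, at a cost exponential in $L$. Trade-offs of this kind appear in species extrapolation \citep{orlitsky16}, and \citet{polyanskiy19} study them by complex analysis. The version we need follows from Jackson's classical kernel.

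\begin{lemma}\label{lem:extra}
Let $L\ge1$ be an integer and $s_k=2-e^{\ii\pi k/L}$ for $k=1,\dots,2L$. There are explicit complex weights $w_k$ with $\sum_kw_k=1$ and $\sum_k|w_k|\le4^L$ such that
\[
\Big|\sum_{k=1}^{2L}w_k\Phi(s_k)\Big|\le\frac{16}L
\]
for every holomorphic $\Phi$ on $\{\Re s>0\}$ that satisfies $|\Phi(s)|\le|s|^2/\Re s$.
\end{lemma}
\begin{proof}
Let $D(\alpha)=\sin(L\alpha/2)/\sin(\alpha/2)$, so that $D^2=\sum_{|j|<L}(L-|j|)e^{\ii j\alpha}$. Over a period, $D^2$ has mean $L$ and $D^4$ has mean $(2L^3+L)/3$. Let
\[
J(\alpha)=\frac{3D(\alpha)^4}{2L^3+L}=\sum_{|j|\le2L-2}J_je^{\ii j\alpha}.
\]
Then $J_0=1$ and $J_j=J_{-j}\in[0,1]$. Since $|1-e^{\ii\alpha}|^2D^4\le4D^2$, the mean of $|1-e^{\ii\alpha}|^2J$ is at most $6/L^2$. With $\varrho=1-1/L$, $z_k=\frac12e^{\ii\pi k/L}$ and the convention $0^0=1$, set
\[
w_k=\frac1{2L}\sum_{j=0}^{2L-2}J_j\,\varrho^j\,z_k^{-j}.
\]
These weights satisfy $\sum_kw_k=J_0=1$ and $\sum_k|w_k|\le\sum_{j=0}^{2L-2}2^j\le4^L$.

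Write $f(z)=\Phi(2-2z)=\sum_{j\ge0}f_jz^j$ for $|z|<1$, so that $f(z_k)=\Phi(s_k)$. By hypothesis,
\[
|f(z)|\le\frac{2|1-z|^2}{1-\Re z}\le4.
\]
It follows that $|f_j|\le4$ and $|f(\varrho e^{\ii\alpha})|\le2L(L^{-2}+|1-e^{\ii\alpha}|^2)$. Hence
\[
\Big|\sum_{j=0}^{2L-2}J_j\varrho^jf_j\Big|=\Big|\frac1{2\pi}\int_0^{2\pi}J(\alpha)f(\varrho e^{\ii\alpha})\,d\alpha\Big|\le\frac{14}L.
\]
For $0\le j<2L$ we have $\frac1{2L}\sum_kz_k^{-j}f(z_k)=f_j+\sum_{m\ge1}4^{-Lm}f_{j+2Lm}$. So $\sum_kw_kf(z_k)$ differs from $\sum_{j=0}^{2L-2}J_j\varrho^jf_j$ by at most $4(2L-1)/(4^L-1)\le2/L$.
\end{proof}

\subsection{The Extrapolated Estimator}\label{sec:est}

\paragraph{Estimating the damped traces.} Let $\lambda=n/2$, and let $N$ be Poisson with mean $\lambda$. Define
\begin{equation}\label{eq:Psihat}
\widehat\Psi_t(s)=\frac12\sum_{m=1}^n\Pr\{N=m\}\ \Tr\Big[I-\prod_{j=1}^m\Big(I-\frac{Y_{t,s}(x_j)}\lambda\Big)\Big],
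\end{equation}
with the factors ordered by $j$. This is an operator version of the Poisson estimator of an exponential \citep{beskos06}, averaged over $N$ and truncated at $n$. Ordered products of samples are also used for spectral moments by \citet{kong17}.

\begin{lemma}\label{lem:product}
Let $s=s_k/\lambda$, with $s_k$ as in Lemma~\ref{lem:extra}. Then $|\widehat\Psi_t(s)|\le3t/2$, replacing one point changes $\widehat\Psi_t(s)$ by at most $6t/n$, and $|\E\widehat\Psi_t(s)-\Psi_t(s)|\le3t/n$.
\end{lemma}
\begin{proof}
Since $|s_k-2|=1$, we have $\Re s\ge1/\lambda$ and $|s|/\Re s\le2/\sqrt3$. Proposition~\ref{prop:damp} gives $\|Y_{t,s}(x)\|_\Tr\le3t$.

Put $\zeta_\pm=2/(\lambda(s\pm\ii/t))$. Then $\Re(1/\zeta_\pm)\ge1/2$, which is equivalent to $|1-\zeta_\pm|\le1$. The operator $I-\zeta_\pm X_\pm(x)$ is normal, with spectrum on the segment from $1$ to $1-\zeta_\pm$, so it is a contraction. Thus every factor
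\[
I-Y_{t,s}(x)/\lambda=\tfrac12\big(I-\zeta_+X_+(x)\big)+\tfrac12\big(I-\zeta_-X_-(x)\big)
\]
in \eqref{eq:Psihat} is a contraction.

By telescoping, the $m$th product is within $3tm/\lambda$ of $I$ in trace norm, which gives the first claim. Replacing one factor moves the product by at most $6t/\lambda$ in trace norm, which gives the second.

By independence, the $m$th product has mean $(I-\bar Y_{t,s}/\lambda)^m$. Also, $\sum_{m\ge0}\Pr\{N=m\}(I-\bar Y_{t,s}/\lambda)^m=e^{-\bar Y_{t,s}}$. The bias thus comes only from the terms $m>n$, and is at most
\[
\frac12\sum_{m>n}\Pr\{N=m\}\frac{3tm}\lambda=\frac{3t}2\Pr\{N\ge n\}\le\frac{3t}n
\]
by Chebyshev's inequality.
\end{proof}

\paragraph{The estimator.} Following \eqref{eq:fourier}, we use the plug-in estimator at the larger regularization $L\epsilon$ and add a correction:
\begin{equation}\label{eq:estimator}
\widehat G_{\epsilon,L}(K_0,K_1)=G_{L\epsilon}(K_0,K_1,n)+\Re\int_0^\infty\sum_{k=1}^{2L}w_k\,\widehat\Psi_t\Big(\frac{s_k}\lambda\Big)\,\frac{\omega_L(t)}{t^2}\,dt.
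\end{equation}
The integral converges absolutely by Lemma~\ref{lem:product} and \eqref{eq:weights}. For $L=1$ it vanishes, and \eqref{eq:estimator} is the plug-in estimator.

\begin{remark}
The estimator uses only the two marginals. Indeed, \eqref{eq:Psihat} is determined by the inner products
\[
\langle\psi_\tau(x_j),\psi_{\tau'}(x_k)\rangle=\tfrac12\big(K_0(x_j,x_k)+\tau\tau'K_1(x_j,x_k)\big),\qquad\tau,\tau'\in\{\pm1\}.
\]
Once these $2n$ vectors are realized in $\R^{2n}$, each factor is a rank-two update of the identity. One evaluation of the sum over $k$ in \eqref{eq:estimator} therefore takes $\mathcal O(Ln^3)$ arithmetic operations.
\end{remark}

Concentration follows from the bounded differences inequality.

\begin{theorem}[McDiarmid; see \citealp{boucheron13}, Cor.~3.2 and Thm.~6.2]\label{thm:mcd}
Let $F$ be a real function of $n$ independent variables that changes by at most $b/n$ when one of them is replaced. Then $\Var(F)\le b^2/(4n)$. For each $\theta>0$, $|F-\E F|\le b\sqrt{\theta/(2n)}$ with probability at least $1-2e^{-\theta}$.
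\end{theorem}

\begin{theorem}[Error Concentration of the Extrapolated Estimator]\label{thm:upper}
Let $n,L\ge1$ be integers, $\epsilon>0$ and $\theta\ge1$. With probability at least $1-2e^{-\theta}$,
\[
\big|\widehat G_{\epsilon,L}(K_0,K_1)-G_\epsilon(K_0,K_1)\big|\le\frac{65}{\epsilon nL}+6\cdot5^L\sqrt{\frac\theta n}.
\]
The expected error obeys the same bound with $\theta=1$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:damp}, Lemma~\ref{lem:extra} applies to $\Phi(s)=\lambda t^{-2}(\Psi_t(s/\lambda)-\Psi_t(0))$. Together with $\sum_kw_k=1$ and Lemma~\ref{lem:product}, this gives
\[
\Big|\E\sum_kw_k\widehat\Psi_t(s_k/\lambda)-\Psi_t(0)\Big|\le\frac{32t^2}{nL}+\frac{3\cdot4^Lt}n.
\]
Integrate against $\omega_L(t)t^{-2}dt$, and use Lemma~\ref{lem:fourier} and Proposition~\ref{prop:plugin} at regularization $L\epsilon$. Since $4^L\log L\le5^L$, the bias of \eqref{eq:estimator} is at most
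\[
\frac1{L\epsilon n}+\frac{64}{\epsilon nL}+\frac6\pi\,\frac{4^L\log L}n\le\frac{65}{\epsilon nL}+\frac{2\cdot5^L}n.
\]
By Proposition~\ref{prop:plugin}, Lemma~\ref{lem:product} and \eqref{eq:weights}, replacing one point changes \eqref{eq:estimator} by at most $(2+\frac{12}\pi4^L\log L)/n\le5^{L+1}/n$. Apply Theorem~\ref{thm:mcd} with $b=5^{L+1}$, and note that $2+5/\sqrt2<6$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

\paragraph{Procedures.} An \emph{$n$-marginal procedure} knows $\X$, $\rho$ and all numerical parameters, but not the kernels. It selects $x_1,\dots,x_n$ one at a time, observes both marginals at the points selected so far, and finally returns a number. It may be randomized, and each choice may depend on the earlier observations.

We compare such procedures with estimators in a simpler \emph{feature model}. There one observes $n$ I.I.D.\ pairs $(\xi_0,\xi_1)$ of vectors in the unit ball of $\R^d$, drawn from an unknown law $P$. The target is $G_\epsilon(P)=\sum_lg_\epsilon(\sigma_l(\E_P\,\xi_0\otimes\xi_1))$.

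\begin{lemma}\label{lem:reduction}
Let $\rho$ have no atoms. Suppose that an $n$-marginal procedure estimates $G_\epsilon(K_0,K_1)$ within $r$, with failure probability at most $p$, for all $K_0,K_1\in\Kc_1$. Then for every $d$ and $\delta>0$, some randomized estimator in the feature model estimates $G_\epsilon(P)$ within $r+\delta$, with failure probability at most $p+\delta$, for all $P$. The same holds for the targets $\Tr[K_0]$ and $\E_P\|\xi_0\|^2$.
\end{lemma}
\begin{proof}
Partition $\X$ into $M$ Borel sets of measure $1/M$. By regularity of $\rho$ and Urysohn's lemma, there are continuous $\chi_1,\dots,\chi_M:\X\to[0,1]$ with disjoint supports such that $\rho\{\chi_m=1\}$ and $\rho\{\chi_m>0\}$ are both within $M^{-2}$ of $1/M$. Draw I.I.D.\ pairs $(\xi_0^m,\xi_1^m)$ from $P$, and set
\begin{equation}\label{eq:cells}
\phi_i(x)=\sum_{m=1}^M\chi_m(x)\,\xi_i^m.
\end{equation}
These feature maps define random kernels in $\Kc_1$, with $C=\sum_m(\int\chi_m^2d\rho)\,\xi_0^m\otimes\xi_1^m$. Thus $\E\|C-\E_P\,\xi_0\otimes\xi_1\|_\Tr\lesssim\sqrt{d/M}$. By Theorem~\ref{thm:mirsky}, $G_\epsilon(K_0,K_1)\to G_\epsilon(P)$ in mean as $M\to\infty$, uniformly in $P$. Likewise $\Tr[K_0]\to\E_P\|\xi_0\|^2$.

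Each selected point involves at most one of the $M$ pairs. We can therefore simulate the procedure on these random kernels from $n$ draws of $P$, by using the next draw whenever it first selects a point in the support of some $\chi_m$. For large $M$, this simulation is the required estimator.
\end{proof}

For the hard instances, let $P$ be a law on labels $(j,\tau)\in\{1,\dots,d\}\times\{\pm1\}$. The label $(j,\tau)$ stands for the pair $(e_j,\tau e_j)$, where $e_j$ is the $j$th coordinate vector. Then
\begin{equation}\label{eq:label}
G_\epsilon(P)=\sum_{j=1}^dg_\epsilon(P_{j,+}-P_{j,-}).
\end{equation}
This is a smoothed form of the $L_1$ distance studied by \citet{valiant11} and \citet{jiao18}. As in the latter work, we use the method of two product priors \citep{lepski99,cai11} with Poisson counts. Our priors are band-limited in the square root of the probability, and a reweighting step supplies the dependence on the confidence level.

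\begin{lemma}\label{lem:hard}
There is a universal $c_0\in(0,1/4)$ with the following property. Let the integers $n,d$ and the real number $\ell$ satisfy
\[
\min\{n,d,\ell\}\ge\frac1{c_0},\qquad d\le c_0\min\Big\{n\ell,\frac1{\epsilon^2n\ell}\Big\}.
\]
Then every randomized estimator $\widehat G$ of \eqref{eq:label} from $n$ I.I.D.\ labels satisfies
\[
\sup_P\Pr\Big\{|\widehat G-G_\epsilon(P)|\ge c_0\sqrt{\tfrac d{n\ell}}\Big\}\ge\frac13\exp(-de^{-\ell}).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the priors.} Let $\varphi$ be the probability density on $\R$ proportional to $(\sin(u/12)/u)^6$. It is even and has a finite fourth moment. Its characteristic function $\widehat\varphi$ is a sixfold convolution of a box, so it is nonnegative and supported in $[-1/2,1/2]$. Also, $\varphi$ is entire, and $\int|\varphi(u+\ii v)|\,du\lesssim e^{v/2}$ for $v\ge1$.

Since $\widehat\varphi(1)=0$, the measures $\mu_\pm(du)=(1\pm\cos u)\varphi(u)\,du$ are symmetric probability measures. Let $\gamma_\pm=\int|u|\,d\mu_\pm$. The identity $|u|=\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}dt$ gives
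\[
\gamma:=\frac{\gamma_--\gamma_+}2=\frac1\pi\int_0^\infty\frac{\widehat\varphi(t-1)}{t^2}\,dt>0.
\]
Draw $u_1,\dots,u_d$ independently from $\mu_+$, or independently from $\mu_-$, and put
\[
p_{j,-}=\frac1{2d},\qquad p_{j,+}=\Big(\frac1{\sqrt{2d}}+\frac{u_j}{16\sqrt{n\ell}}\Big)^2=\frac1{2d}+bU_j.
\]
Here $b=(128\,nd\ell)^{-1/2}$, $U_j=u_j+\beta u_j^2$ and $\beta=db/2$. The hypotheses give $\beta\le\sqrt{c_0}$ and $\epsilon/b\le12\sqrt{c_0}$. Let $P=p/\|p\|_1$. The right side of \eqref{eq:label} is $1$-Lipschitz in the $\ell_1$ norm, and $\|P-p\|_1=b\,|\sum_jU_j|$. Since $g_\epsilon(bU)=b\,g_{\epsilon/b}(U)$, we obtain
\begin{equation}\label{eq:lln}
\Big|\frac{G_\epsilon(P)}{db}-\frac1d\sum_jg_{\epsilon/b}(U_j)\Big|\le\Big|\frac1d\sum_jU_j\Big|.
\end{equation}

Given $p$, draw independent Poisson counts $N_{j,\tau}$ with means $4np_{j,\tau}$, and let $N'$ be their sum. If $N'\ge n$, list the $N'$ labels in uniformly random order and apply $\widehat G$ to the first $n$. Otherwise set $\widehat G=0$. Conditionally on $p$ and on $N'\ge n$, these $n$ labels are I.I.D.\ from $P$. Write $\Pi_\pm$ for the joint law of all these variables under the two priors.

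\emph{Step 2: the counts have nearly equal laws.} Let $Q_\pm$ be the law of $N_{1,+}$ under $\Pi_\pm$, and let $\delta$ be the total variation distance between $Q_+$ and $Q_-$. Put $\pi_k(y)=e^{-y^2}y^{2k}/k!$ and $y_0=\sqrt{2n/d}$. Then
\[
\delta\le\sum_{k\ge0}\Big|\int\pi_k\Big(y_0+\frac u{8\sqrt\ell}\Big)e^{\ii u}\varphi(u)\,du\Big|.
\]
Each $\pi_k$ is entire and bounded on horizontal strips, and on such strips $\varphi(u)=\mathcal O(|u|^{-6})$. We may therefore move the contour to $\Im u=8\ell$. For complex $y$ we have $\sum_k|\pi_k(y)|=e^{2(\Im y)^2}$. Hence
\[
\delta\lesssim e^{2\ell}\,e^{-8\ell}\,e^{4\ell}=e^{-2\ell},
\]
so $\delta\le e^{-\ell}/2$ if $c_0$ is small.

\emph{Step 3: making the laws equal.} Define probability measures $\widetilde\Pi_\pm$ by
\[
\frac{d\widetilde\Pi_\pm}{d\Pi_\pm}=\prod_{j=1}^d\frac{\min\{Q_+(N_{j,+}),Q_-(N_{j,+})\}}{(1-\delta)\,Q_\pm(N_{j,+})}\le(1-\delta)^{-d}\le\exp(de^{-\ell}).
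\]
The counts have the same law under $\widetilde\Pi_+$ and $\widetilde\Pi_-$, and hence so does $\widehat G$. The sum $\sum_jN_{j,-}$ is still Poisson with mean $2n$, so $\widetilde\Pi_\pm\{N'<n\}\le2/n$.

The $u_j$ are still I.I.D., with a density of at most $1/(1-\delta)$ with respect to $\mu_\pm$. This change of law at most doubles second moments. By Cauchy--Schwarz, it moves the mean of any $f(u_j)$ by at most $\sqrt{2\delta}\,\|f\|_{L^2(\mu_\pm)}$. Moreover, $0\le g_{\epsilon/b}(U_j)\le|U_j|$, and $U_j$ has a bounded second moment. Thus both averages in \eqref{eq:lln} have variance $\mathcal O(1/d)$. Their means are within $\mathcal O(\beta+\sqrt\delta)$ of $\int g_{\epsilon/b}\,d\mu_\pm$ and of $0$, respectively. Finally, $\int g_{\epsilon/b}\,d\mu_\pm\to\gamma_\pm$ as $\epsilon/b\to0$, by dominated convergence. For a small enough universal $c_0$, Chebyshev's inequality therefore gives
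\[
\widetilde\Pi_\pm\big\{N'\ge n,\ |G_\epsilon(P)-db\,\gamma_\pm|\le db\,\gamma/2\big\}\ge0.9.
\]

\emph{Step 4: conclusion.} The common law of $\widehat G$ gives mass at least $1/2$ to one of the two closed half-lines with endpoint $db(\gamma_++\gamma_-)/2$. So for one of the two signs, the event
\[
\{N'\ge n,\ |\widehat G-G_\epsilon(P)|\ge db\,\gamma/2\}
\]
has $\widetilde\Pi_\pm$-probability at least $0.4$. Its $\Pi_\pm$-probability is then at least $0.4\exp(-de^{-\ell})$. Conditioning on $p$ and on $N'\ge n$ proves the claim, because $db=\sqrt{d/(128\,n\ell)}$ and we may take $c_0\le\gamma/24$.
\end{proof}

The optimal rate is the sum $r=r_1+r_2$ of
\begin{equation}\label{eq:rate}
\begin{aligned}
r_1(n,\epsilon,\theta)&=\min\Big\{1,\frac1\epsilon\Big\}\,\min\Big\{1,\sqrt{\frac\theta n}\Big\},\\
r_2(n,\epsilon,\theta)&=\min\Big\{1,\ \frac1{\epsilon n\log\big(e+\frac1{\epsilon^2n\theta}\big)}\Big\}.
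\end{aligned}
\end{equation}

\begin{proposition}\label{prop:lower}
There is a universal $c>0$ such that, for all $n\ge1$, $\epsilon>0$ and $\theta\ge1$, there is a dimension $d$ in which every randomized estimator in the feature model satisfies
\[
\sup_P\Pr\{|\widehat G-G_\epsilon(P)|\ge c\,r(n,\epsilon,\theta)\}\ge\tfrac14e^{-\theta/4}.
\]
The same holds for the target $\E_P\|\xi_0\|^2$, with $r$ replaced by $\min\{1,\sqrt{\theta/n}\}$.
\end{proposition}
\begin{proof}
It suffices to treat $r_1$ and $r_2$ separately. Take $d=1$ and $\Delta=\frac14\min\{1,\sqrt{\theta/n}\}$, and compare $P_{1,+}=3/4+\Delta/2$ with $P_{1,+}=3/4$. Bounding the KL divergence of one label by its $\chi^2$ divergence shows that the two samples have KL divergence at most $4n\Delta^2/3\le\theta/12$. By \eqref{eq:g}, the targets differ by $g_\epsilon(\frac12+\Delta)-g_\epsilon(\frac12)\ge\Delta/(1+\epsilon)$. Any test between two laws errs with probability at least $\frac14e^{-D_{\mathrm{KL}}}$ under one of them \citep[Thm.~2.2]{tsybakov09}. This proves the bound for $r_1$. Using the same two Bernoulli laws for $\xi_0\in\{0,1\}$, with $\xi_1=0$, proves the last assertion.

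For $r_2$, let $Z=1/(\epsilon^2n\theta)$. We always have $r_2\le\min\{1,\epsilon^{-1},\epsilon^{-1}\sqrt{\theta/n}\}$ and $r_2\le\sqrt{\min\{n,Z\}}\sqrt{\theta/n}$. So $r_2\lesssim r_1$ if $\min\{n,Z\}$ is below any fixed universal constant. Otherwise take
\[
\ell=\log(e+Z),\qquad d=\big\lfloor c_0\min\{n\ell,\ Z\theta/\ell\}\big\rfloor.
\]
If that constant is large enough, Lemma~\ref{lem:hard} applies. We have $\sqrt{d/(n\ell)}\asymp r_2$ and $de^{-\ell}\le\theta/4$, which proves the claim.
\end{proof}

\subsection{Marginal Complexities}\label{sec:main}

Let $\Mf_S(n,\epsilon,\theta)$ be the infimum of all $u$ for which some $n$-marginal procedure $\widehat S$ satisfies
\[
\Pr\{|\widehat S-S_{2,\epsilon}(K_0,K_1)|>u\}\le e^{-\theta}\qquad\text{for all }K_0,K_1\in\Kc_\kappa.
\]
Define $\Mf_W$ in the same way for $W_{2,\epsilon}^2$. We can now state the main result.

\begin{theorem}[Optimal Marginal Complexity]\label{thm:main}
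Let $\rho$ have no atoms, and let $r_1,r_2$ be as in \eqref{eq:rate}. For all $n\ge1$, $\epsilon,\kappa>0$ and $\theta\ge4$,
\begin{align*}
\Mf_S(n,\epsilon,\theta)&\asymp\kappa\,r_1(n,\epsilon/\kappa,\theta)+\kappa\,r_2(n,\epsilon/\kappa,\theta),\\
\Mf_W(n,\epsilon,\theta)&\asymp\kappa\min\{1,\sqrt{\theta/n}\}+\kappa\,r_2(n,\epsilon/\kappa,\theta).
\end{align*}
The minimax expected errors have the same orders with $\theta=4$. In particular,
\[
\inf_{\widehat S}\sup_{K_0,K_1\in\Kc_\kappa}\E\big|\widehat S-S_{2,\epsilon}(K_0,K_1)\big|\asymp\frac{\min\{\kappa,\kappa^2/\epsilon\}}{\sqrt n}+\min\Bigg\{\kappa,\ \frac{\kappa^2}{\epsilon n\log\big(e+\frac{\kappa^2}{\epsilon^2n}\big)}\Bigg\}.
\]
The upper bounds hold for every $\rho$, and are attained from the marginals at I.I.D.\ points.
\end{theorem}
\begin{proof}
Let $\kappa=1$.

\emph{Upper bounds.} Put $Z=1/(\epsilon^2n\theta)$ and $L=\max\{1,\lfloor\frac18\log Z\rfloor\}$. We claim that, with probability at least $1-2e^{-2\theta}$ and also in expectation,
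\begin{equation}\label{eq:tuned}
|\widehat G_{\epsilon,L}-G_\epsilon|\lesssim a_\epsilon\sqrt{\frac\theta n}+\frac1{\epsilon n\log(e+Z)}.
\end{equation}
If $L=1$, then $\log(e+Z)\le17$, and \eqref{eq:tuned} follows from Proposition~\ref{prop:plugin} and Theorem~\ref{thm:mcd}. If $L\ge2$, then $L\asymp\log(e+Z)$ and $5^L\le Z^{1/4}$. In that case
\[
5^L\sqrt{\frac\theta n}\le\frac{Z^{-1/4}}{\epsilon n}\lesssim\frac1{\epsilon n\log(e+Z)},
\]
and \eqref{eq:tuned} follows from Theorem~\ref{thm:upper}.

Now clip $\widehat G_{\epsilon,L}$ to the interval $[0,a_\epsilon]$, which contains $G_\epsilon$. The error does not grow and is now also at most $a_\epsilon$, so it is $\lesssim r_1+r_2$. Insert the clipped estimators into \eqref{eq:closed}. For $W_{2,\epsilon}^2$, estimate $\Tr[K_0+K_1]$ by $\Tr[\Sigma_0+\Sigma_1]\in[0,2]$. By Theorem~\ref{thm:mcd}, this has error $\lesssim\min\{1,\sqrt{\theta/n}\}$, with probability at least $1-2e^{-2\theta}$ and in expectation. A union bound finishes this part, since $6e^{-2\theta}\le e^{-\theta}$.

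\emph{Lower bounds.} By \eqref{eq:closed}, both $D=S_{2,\epsilon}$ and $D=W_{2,\epsilon}^2$ satisfy
\begin{equation}\label{eq:polar}
2G_\epsilon(K_0,K_1)=D(K_0,0)+D(0,K_1)-D(K_0,K_1).
\end{equation}
Suppose that an $n$-marginal procedure estimates $D$ within $u$, with failure probability at most $e^{-\theta}$. Three runs of it give a $3n$-marginal procedure that estimates $G_\epsilon$ within $3u/2$. Its failure probability is at most $3e^{-\theta}$, which is strictly less than $\frac14e^{-\theta/4}$ for $\theta\ge4$. Lemma~\ref{lem:reduction} with $\delta\to0$ and Proposition~\ref{prop:lower} yield
\[
\tfrac32u\ge c\,r(3n,\epsilon,\theta)\ge\tfrac c3\,r(n,\epsilon,\theta).
\]
Since $W_{2,\epsilon}^2(K_0,0)=\Tr[K_0]$, the last assertions of these two results also give $\Mf_W\gtrsim\min\{1,\sqrt{\theta/n}\}$. The lower bounds in expectation follow from those for $\theta=4$ by Markov's inequality.
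\end{proof}

\section{Comparison of the Estimators}

We finish by measuring what the correction in \eqref{eq:estimator} gains over the plug-in estimator.

\paragraph{The plug-in estimator.} The analysis of Proposition~\ref{prop:plugin} is sharp.

\begin{theorem}[Plug-in Marginal Complexity]\label{thm:plugin}
For all $K_0,K_1\in\Kc_\kappa$,
\[
\E\big|S_{2,\epsilon}(K_0,K_1,n)-S_{2,\epsilon}(K_0,K_1)\big|\le\frac{4\min\{\kappa,2\kappa^2/\epsilon\}}{\sqrt n}+\frac{2\kappa^2}{\epsilon n}.
\]
With probability at least $1-2e^{-\theta}$, the error obeys this bound with the first term multiplied by $\sqrt{2\theta}$. If $\rho$ has no atoms, the supremum of the expected error over $\Kc_\kappa$ has order
\[
\frac{\min\{\kappa,\kappa^2/\epsilon\}}{\sqrt n}+\min\Big\{\kappa,\frac{\kappa^2}{\epsilon n}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\kappa=1$. By Proposition~\ref{prop:plugin}, the plug-in estimator of each $G_\epsilon$ in \eqref{eq:closed} has bias in $[0,1/(\epsilon n)]$. The total bias is therefore at most $2/(\epsilon n)$ in absolute value. Theorem~\ref{thm:mcd} with $b=8a_\epsilon$ gives both upper bounds. The error is also at most $4$, since each $G_\epsilon$ lies in $[0,1]$.

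The first term of the lower bound follows from Theorem~\ref{thm:main}. For the second, use the kernels \eqref{eq:cells} with $d=n$ and $P$ uniform on the labels, and let $M\to\infty$. Then $G_\epsilon(K_0,K_1)\to G_\epsilon(P)=0$ in mean. With probability tending to one, the $n$ points lie in distinct sets $\{\chi_m=1\}$, and then they carry I.I.D.\ labels. Each index $j$ that occurs exactly once contributes a singular value $1/n$ to $C^{(n)}$. The expected number of such indices is $n(1-1/n)^{n-1}\ge n/e$. Integrating \eqref{eq:g} gives $g_\epsilon(v)\ge v^2/(\epsilon+2v)$ for $v\ge0$. Hence
\[
\sup_{K_0,K_1\in\Kc_1}\E|G_\epsilon(K_0,K_1,n)-G_\epsilon(K_0,K_1)|\ge\frac ne\,g_\epsilon\Big(\frac1n\Big)\ge\frac1{e(2+\epsilon n)}.
\]
The identity \eqref{eq:polar} also holds for the plug-in estimators, so it transfers this bound to $S_{2,\epsilon}$ with a factor $2/3$.
\end{proof}

\paragraph{Varying the regularization.} Table~\ref{tab:rates} lists the resulting orders. The rate $n^{-1/2}$ persists down to $\epsilon=n^{-1/2}$, which is where the earlier bound stops being informative. Along a sequence $\epsilon=\epsilon_n$, the plug-in estimator is uniformly consistent if and only if $\epsilon n\to\infty$. A uniformly consistent procedure exists if and only if $\epsilon n\log n\to\infty$.

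\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Regularization & Earlier bound & Plug-in (exact) & Minimax (exact)\\
\midrule
$n^{-1/2}\le\epsilon\le1$ & $\epsilon^{-1}n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$\epsilon=n^{-\alpha}$, fixed $\alpha\in(\frac12,1)$ & trivial & $n^{\alpha-1}$ & $n^{\alpha-1}/\log n$\\
$\epsilon=1/n$ & trivial & $1$ & $1/\log n$\\
$\epsilon\le1/(n\log n)$ & trivial & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Orders of the worst-case expected error for $S_{2,\epsilon}$, with $\kappa=1$ and $\rho$ without atoms. The earlier bound is that of \citet{mallasto21} and \citet{minh22}.}
\label{tab:rates}
\end{table}

\section{Conclusion}

We have determined the marginal complexity of the $2$-Sinkhorn divergence and of the entropy-regularized $2$-Wasserstein distance between GPs, jointly in the number of marginals, the regularization and the confidence level. For small $\epsilon$, the regularization enters only through a term of order $1/(\epsilon n)$ for the plug-in estimator. Extrapolation divides this term by $\log(e+1/(\epsilon^2n\theta))$, and no choice of points or estimator does better.

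These rates describe the worst case over bounded continuous kernels. For smooth kernels, well-placed points can give faster convergence. We have not optimized the constants in Theorem~\ref{thm:upper} or tested the estimator numerically, so the sample size at which it overtakes the plug-in estimator in practice remains to be determined.

\end{document}
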